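# THE GAP BETWEEN EPISTEMIC AND STRONG INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Marginal imprecise probability models can be combined through their independent natural extension, which assumes only that the variables are mutually irrelevant, or through their more committal strong product. We ask by what factor the second can understate an upper probability given by the first. For $n$ variables with $m$ values each, we show that the worst case is $m^{\gamma_n}$, up to a constant factor depending only on $n$, where $\gamma_n$ solves $\gamma=\sum_{l=1}^{n-1}(1-\gamma/l)^+$. The exponents begin $1/2$, $4/5$, $12/11$, $36/25$. It follows that the factor never exceeds the number of joint outcomes raised to the power $\sigma=0.3178\ldots$, where $\sigma(2-\ln\sigma)=1$, and that no smaller power will do. For two variables we find the asymptotically exact factor, and a sharp bound on the difference between the two products. We also determine exactly which marginals make the products coincide. As an application, we bound the advantage of no-signalling over classical strategies in games with many players.

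*Key words and phrases.* Epistemic independence, independent natural extension, strong product, upper prevision, entropy, random simplicial complex.

## 1. INTRODUCTION

**Background and motivation.** An expert gives imprecise probabilities for the components of a system, and adds that observing some components would not change her beliefs about the others. An analyst then computes the upper probability of a failure by maximising over the stochastically independent models that fit her marginals. How far below the value warranted by her statements can the answer be?

The expert has assessed *epistemic independence*. De Cooman, Miranda and Zaffalon [10] showed that such an assessment has a least-committal joint model, the *independent natural extension*, for any finite number of finite-valued variables. The analyst has used the *strong product*. The two models have much in common: both are associative, strongly factorising and externally additive, and for two variables they coincide when a marginal is linear or vacuous [10]. A footnote in Section 8.2 of that paper suggests that strong independence may serve as an approximation even where it is not justified. We determine the worst-case quality of this approximation.

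Walley [15, Section 9.3.4] showed that the products can differ, and Couso, Moral and Walley [5] compare the underlying concepts through examples. Later work provides algorithms for epistemic independence [8], extends the construction to infinite spaces [7], and identifies inferences in hidden Markov models on which epistemic and strong models agree [12]. We know of no earlier study of how the ratio between the two products grows with the size of the problem.

**Aims and contributions.** Section 2 recalls the two products. Section 3 contains the main result, which consists of matching upper and lower bounds on their ratio for every number of variables. Section 4 sharpens the constants for two variables, and Section 5 characterises the marginals for which there is no gap. Section 6 gives an application, and Section 7 lists what remains open. Proofs are in Appendix A and explicit examples in Appendix B.

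Several of our tools come from elsewhere. The upper bound conditions on a random set of coordinates, a device used to reduce correlation by Raghavendra and Tan [13] and by Austin [3]. Here the approximating products must have factors in prescribed sets, and the estimate must be multiplicative even on very unlikely events. The lower bound uses a partite version of the random complexes of Costa and Farber [4], with a moment argument in the style of Janson, Oleszkiewicz and Ruciński [11]. Section 5 relies on a theorem about cones by Aubrun, Lami, Palazuelos and Plávala [2].

## 2. PRODUCTS OF COHERENT LOWER PREVISIONS

2.1. **Notation.** Let $N=\{1,\dots,n\}$ with $n\ge2$. For each $i\in N$ we have a non-empty finite set $\mathscr X_i$, and we write $\mathscr X_S:=\times_{i\in S}\mathscr X_i$ for $S\subseteq N$. A *gamble* is a real function on one of these sets, and events are identified with their indicators. The expectation of a gamble $f$ under a mass function $p$ is written $p(f)$.

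The marginals are coherent lower previsions $\underline P_i$. Equivalently, they are non-empty closed convex sets $\mathscr M_i$ of mass functions on $\mathscr X_i$, called *credal sets*, with $\underline P_i(f)=\min_{q\in\mathscr M_i}q(f)$. The conjugate upper prevision is the corresponding maximum.

2.2. **The two products.** The credal set of the strong product $\underline S_N$ is the convex hull of the products of elements of the $\mathscr M_i$. Its upper prevision is therefore
$$\overline S_N(f)=\max\{(q_1\times\dots\times q_n)(f)\colon q_i\in\mathscr M_i\}.$$
The independent natural extension is given by [10, Theorem 16]:
$$\underline E_N(f)=\sup_{h_1,\dots,h_n}\min\Big[f-\sum_{i\in N}G_i(h_i)\Big],\qquad G_i(h)(x):=h(x)-\underline P_i(h(\cdot,x_{N\setminus\{i\}})),\tag{1}$$
where the $h_i$ range over the gambles on $\mathscr X_N$. Let $\mathscr E$ be its credal set and $\overline E_N$ its upper prevision. We use the familiar dual form of Eq. (1).

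**Proposition 1.** *A mass function $p$ belongs to $\mathscr E$ if and only if each section $p(\cdot,x_{N\setminus\{i\}})$ is a non-negative multiple of an element of $\mathscr M_i$. In that case the conditional mass function of coordinate $i$ given $x_S$ belongs to $\mathscr M_i$ whenever $i\notin S$ and $p(x_S)>0$.*

In particular, $\overline S_N\le\overline E_N$.

## 3. THE WORST-CASE RATIO

3.1. **Basic definitions.** When a gamble represents a loss, or the indicator of a rare failure, it is natural to measure the error in its upper prevision by a ratio.

**Definition 1** (Worst-case ratio). We denote by $\Lambda(n,m)$ the smallest number $\Lambda$ such that $\overline E_N(f)\le\Lambda\,\overline S_N(f)$ for all choices of $n$ marginals on sets with $m$ elements, and all gambles $f\ge0$.

The corresponding ratio for lower previsions can be infinite, as Example 1 in Appendix B shows.

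**Definition 2** (Critical exponents). With $t^+:=\max\{t,0\}$, we denote by $\gamma_n$ the solution of
$$\gamma=\sum_{l=1}^{n-1}\Big(1-\frac\gamma l\Big)^+,\tag{2}$$
and by $\sigma=0.3178\ldots$ the solution in $(0,1)$ of $\sigma(2-\ln\sigma)=1$.

The right-hand side of Eq. (2) is continuous and non-increasing in $\gamma$, so there is exactly one solution, and it lies in $(0,n-1)$. The first values are:

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\gamma_n$ | $1/2$ | $4/5$ | $12/11$ | $36/25$ | $240/137$ |

**Proposition 2.** *For all $n\ge2$, $\sigma n-1\le\gamma_n\le\sigma n$.*

3.2. **Matching bounds.** The upper bound needs no assumptions on the marginals, and involves no unspecified constant.

**Theorem 3** (Upper bound). *For arbitrary marginals and every gamble $f\ge0$,*
$$\overline E_N(f)\le|\mathscr X_N|^{\gamma_n/n}\,\overline S_N(f).$$

Since $\underline E_N$ is the smallest independent product, the same bound holds for the upper prevision of every independent product of these marginals.

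The exponent cannot be improved, even for events and in the absence of zero probabilities.

**Theorem 4** (Lower bound). *For every $n\ge2$ there is a constant $c_n>0$ with the following property. For every $m\ge2$ there are $n$ marginals on sets with $m$ elements, giving positive lower probability to each element, and a non-empty event $A$ such that*
$$\overline E_N(A)\ge c_n\,m^{\gamma_n}\,\overline S_N(A).$$

Together with Proposition 2, these theorems answer our question.

**Corollary 5.** *For all $n,m\ge2$,*
$$c_n\,m^{\gamma_n}\le\Lambda(n,m)\le m^{\gamma_n}.$$
*Moreover, $\overline E_N(f)\le|\mathscr X_N|^{\sigma}\,\overline S_N(f)$ for any number of variables, any marginals and any $f\ge0$. This fails for every exponent smaller than $\sigma$, even if an extra factor depending on $n$ is allowed.*

The result does not reduce to the case of two variables. Applying the two-variable bound repeatedly, through associativity, gives the exponent $(n-1)/2$. Grouping the variables into extremal pairs gives examples with exponent about $n/4$. The true exponent, about $0.318n$, lies between these.

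Here is an informal account of where it comes from. To imitate an element of $\mathscr E$ by products, we may sample $k$ coordinates and let every factor depend on their values. Increasing $k$ removes dependence among the other coordinates. But each sampled value must be reproduced by a factor from the relevant credal set, and this has a cost. Equation (2) arises from the best randomised choice of $k$. The examples behind Theorem 4 contain constraints on pairs, triples and all larger groups of variables, with densities chosen so that no value of $k$ does better.

3.3. **Forward irrelevance.** Suppose we assess only that earlier variables are irrelevant to later ones [9]. The resulting credal set $\mathscr F\supseteq\mathscr E$ consists of the $p$ whose conditionals for coordinate $i$ given $x_1,\dots,x_{i-1}$ lie in $\mathscr M_i$, whenever they are defined. Let $\overline F_N$ be its upper prevision.

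**Proposition 6.** *For all $f\ge0$, $\overline F_N(f)\le|\mathscr X_N|^{1/2}\,\overline S_N(f)$. The factor is attained for suitable marginals whenever $n$ is even and the $\mathscr X_i$ have equal size.*

Making irrelevance mutual therefore lowers the optimal exponent from $1/2$ to $\sigma$.

## 4. THE CASE OF TWO VARIABLES

For two variables only the smaller space matters, and the constant in Theorem 3 is asymptotically exact.

**Theorem 7.** *Let $n=2$ and $m=\min\{|\mathscr X_1|,|\mathscr X_2|\}$. Then $\overline E_N(f)\le\sqrt m\,\overline S_N(f)$ for all $f\ge0$. Moreover, $\Lambda(2,m)>\sqrt m-1$ for every prime $m\equiv3\pmod 4$, and $\Lambda(2,m)/\sqrt m\to1$ as $m\to\infty$.*

The events that we use to approach this ratio have small upper probability. For events with upper probability one, the worst ratio is only about half as large, and this determines the largest possible difference between the products.

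**Theorem 8.** *Let $n=2$ and $m=\min\{|\mathscr X_1|,|\mathscr X_2|\}\ge2$.*

(i) *For all $f\ge0$,*
$$\overline E_N(f)^2\le\frac{1+\sqrt m}2\,\overline S_N(f^2).$$

(ii) *If $m\ge9$, then for every gamble $f$,*
$$\overline E_N(f)-\overline S_N(f)\le\frac{\sqrt m-1}{\sqrt m+1}\,(\max f-\min f).$$

*Whenever $m$ is a perfect square, these constants are attained for suitable spaces and marginals.*

By conjugacy, the second statement also bounds $\underline S_N(f)-\underline E_N(f)$.

## 5. WHEN THE GAP VANISHES

We now turn from the worst case to the best one. Two different properties of the marginals are involved.

**Definition 3.** A credal set is *simplicial* if it is the convex hull of affinely independent mass functions. It is *flat* if it contains every mass function in its affine hull.

The flat credal sets are those obtained by specifying precise previsions for some gambles and assessing nothing else.

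**Theorem 9.** *$\underline E_N=\underline S_N$ if and only if at most one marginal fails to be simplicial and at most one marginal fails to be flat.*

Linear and vacuous marginals have both properties, which explains the equalities in Ref. [10, Propositions 25 and 26]. But the two exceptional marginals need not be the same. A die known only to have mean $7/2$ is flat and not simplicial. A coin whose probability of heads lies in $[2/5,1/2]$ is simplicial and not flat. So the products agree for one such die and one such coin, and they differ for two dice or for two coins.

## 6. AN APPLICATION: GAMES WITH MANY PLAYERS

Suppose that each of $n$ players receives one of $d$ questions and returns one of $d$ answers. A strategy is a conditional mass function $\pi(a|s)$ for the tuple of answers given the tuple of questions. It is *classical* if it is a mixture of strategies of the form $\prod_i\pi_i(a_i|s_i)$. It is *no-signalling* if, for every $i$, the sum $\sum_{a_i}\pi(a|s)$ does not depend on $s_i$.

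Given non-negative weights $V(s,a)$, let $\omega_{\rm cl}$ and $\omega_{\rm ns}$ be the maxima of $\sum_{s,a}V(s,a)\pi(a|s)$ over these two classes.

**Corollary 10.** $\omega_{\rm ns}\le d^{\,2\gamma_n}\,\omega_{\rm cl}$.

For two players this recovers a known bound of order $d$ [1]. In general, guessing the questions of all players but one gives the elementary factor $d^{\,n-1}$. Corollary 10 improves this to $d^{8/5}$ for three players, and to at most $d^{\,0.636n}$ for $n$ players. We do not claim that these exponents are optimal for games, which correspond to special marginals.

## 7. CONCLUSIONS

For any fixed number of variables, we have determined up to a constant factor how much the strong product can understate an upper prevision. The extremal examples show that the properties it shares with the independent natural extension do not make it a close approximation. Theorem 3 supplies a correction factor that is always safe.

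Three questions remain open. First, we do not know whether $\Lambda(n,m)/m^{\gamma_n}$ tends to one for $n\ge3$, as it does for $n=2$. Secondly, Theorem 7 shows that Theorem 3 can be improved for spaces of very unequal sizes, and we have not found the exact dependence on these sizes for $n\ge3$. Thirdly, our lower bound is informative when $m$ is large compared with $n$, so it does not settle the growth rate of $\Lambda(n,m)$ for fixed $m$.

## APPENDIX A. PROOFS OF RESULTS

*Proof of Proposition 1.* Equation (1) gives $\underline E_N(G_i(h))\ge0$, so every $p\in\mathscr E$ satisfies $p(G_i(h))\ge0$ for all $i$ and $h$. Conversely, these inequalities imply $p(f)\ge\min[f-\sum_iG_i(h_i)]$, and hence $p\in\mathscr E$. The sections of $h$ can be chosen separately. The inequalities therefore say exactly that every non-zero section $p(\cdot,x_{N\setminus\{i\}})$, once normalised, dominates $\underline P_i$. Conditionals given fewer coordinates are convex combinations of these normalised sections. $\square$

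*Proof of Proposition 2.* For $s\in(0,1]$, let $\varphi(s):=\int_0^1(1-s/t)^+\,dt=1-s+s\ln s$. The function $t\mapsto(1-\gamma_n/t)^+$ is non-decreasing with values in $[0,1]$. Comparing the sum in Eq. (2) with its integral over $(0,n)$ gives
$$n\varphi(\gamma_n/n)-1\le\gamma_n\le n\varphi(\gamma_n/n).$$
The function $s-\varphi(s)$ vanishes at $\sigma$ and has derivative $1-\ln s\ge1$. Hence $\sigma-1/n\le\gamma_n/n\le\sigma$. $\square$

Theorem 3, Proposition 6 and Theorem 7 rest on a common lemma. We write $H$ for entropy and $D$ for relative entropy, with natural logarithms [6].

Fix $f\ge0$ and $p\in\mathscr F$ with $p(f)>0$. The marginals of $p$ belong to the $\mathscr M_i$, and their product is positive wherever $p$ is. So $\overline S_N(f)>0$. Let $X=(X_1,\dots,X_n)$ have the mass function $r:=fp/p(f)$, and put
$$\rho:=\ln\frac{p(f)}{\overline S_N(f)},\qquad L:=\mathbb E[-\ln p(X)].$$
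For $i\in N$ and $S\subseteq N$, define
$$L(i|S):=\min\mathbb E[-\ln q_i(X_i|X_S)],$$
where the minimum is over all rules that assign to each $x_S$ an element $q_i(\cdot|x_S)$ of $\mathscr M_i$. We allow $i\in S$. The minimum is attained, by compactness and lower semicontinuity. It is finite because we may always use the marginal of $p$.

**Lemma 11.** *The following statements hold.*

(i) *$L(i|S)\le L(i|T)$ if $T\subseteq S$ or if $i\in S$.*

(ii) *$L\ge\sum_iL(i|\{1,\dots,i-1\})$. If $p\in\mathscr E$, the same holds for every ordering of $N$.*

(iii) *$H(X_i|X_S)\le L(i|S)-L(i|\emptyset)+H(X_i)$ for $i\notin S$.*

(iv) *$\rho\le\sum_{i\in N}L(i|S)+H(X_S)-L$ for all $S\subseteq N$.*

*Proof.* (i). Enlarging the conditioning set enlarges the class of rules. If $i\in S$, a rule can maximise $q(X_i)$ over $q\in\mathscr M_i$, which is optimal pointwise.

(ii). Write $p$ as the product of its successive conditionals. Each is an admissible rule, by the definition of $\mathscr F$ or by Proposition 1.

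(iii). Let $q_i$ be an optimal rule, and let $\bar q:=\mathbb E[q_i(\cdot|X_S)]$, which belongs to $\mathscr M_i$. Write $r_i$ and $r_i(\cdot|x_S)$ for the marginal and conditional mass functions of $X_i$. Joint convexity of $D$ gives
$$L(i|S)-H(X_i|X_S)=\mathbb E\,D\big(r_i(\cdot|X_S)\,\|\,q_i(\cdot|X_S)\big)\ge D(r_i\|\bar q)\ge L(i|\emptyset)-H(X_i).$$

(iv). Choose optimal rules for all $i$. For each $x_S$, since $f\ge0$,
$$\overline S_N(f)\ge\sum_{z\colon z_S=x_S,\ r(z)>0}f(z)\prod_{i\in N}q_i(z_i|x_S).$$
Multiply by $r(x_S)$, sum over $x_S$, and substitute $f(z)=p(f)r(z)/p(z)$. This gives
$$e^{-\rho}\ge\mathbb E\bigg[\frac{r(X_S)\prod_iq_i(X_i|X_S)}{p(X)}\bigg].$$
Now take logarithms and apply Jensen's inequality. $\square$

*Proof of Theorem 3.* Let $p\in\mathscr E$ with $p(f)>0$, and write $\gamma=\gamma_n$. It suffices to show that $\rho\le(\gamma/n)\ln|\mathscr X_N|$.

For an ordering $i_1,\dots,i_n$ of $N$, let $S_k:=\{i_1,\dots,i_k\}$. For $0\le k\le n-1$, let $a_k$ be the average of $L(i_{k+1}|S_k)$ over all orderings, and put
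$$b_k:=a_k-a_0+\frac1n\sum_{i\in N}H(X_i).$$
Both sequences are non-increasing by Lemma 11(i), and $b_0\le\frac1n\ln|\mathscr X_N|$.

Apply Lemma 11(iv) to $S_k$ and average over the orderings. Each of the $n-k$ terms $L(i_j|S_k)$ with $j>k$ has average $a_k$. Each of the other $k$ terms has average at most $a_{n-1}$, by (i). The average of $H(X_{S_k})$ is at most $\sum_{j<k}b_j$, by the chain rule and (iii). Finally, $L\ge\sum_ja_j$ by (ii). Thus
$$\rho\le ka_{n-1}+(n-k)a_k-\sum_{j=0}^{n-1}a_j+\sum_{j=0}^{k-1}b_j.$$
The coefficients of the $a_j$ sum to zero, so we may replace every $a_j$ by $b_j$. After rearranging, we obtain
$$\rho\le kb_{n-1}+\sum_{j=k}^{n-2}(n-1-j)(b_j-b_{j+1}),\qquad 0\le k\le n-1.\tag{3}$$

Now choose $k\in\{0,\dots,n-1\}$ at random, with distribution function
$$\Phi_j:=\Pr(k\le j)=\min\Big\{1,\frac{\gamma}{n-1-j}\Big\},\qquad0\le j\le n-2.$$
By Eq. (2), the mean of $k$ is $\sum_{j=0}^{n-2}(1-\Phi_j)=\gamma$. Averaging Eq. (3) and using $b_j\ge b_{j+1}$, we find
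$$\rho\le\gamma b_{n-1}+\sum_{j=0}^{n-2}\Phi_j(n-1-j)(b_j-b_{j+1})\le\gamma b_{n-1}+\gamma(b_0-b_{n-1})=\gamma b_0.\qquad\square$$

We next prepare the proof of Theorem 4. Write $\gamma=\gamma_n$, and let $K\ge1$ be the number of $l\in\{1,\dots,n-1\}$ with $l>\gamma$. Define $\delta:=\gamma/K$ and
$$h_k:=1-\sum_{j=0}^{k-1}\frac{\delta}{n-1-j}\quad(0\le k\le n-1),\qquad \alpha_t:=\delta\int_0^1u^{t-2}(1-u)^{n-t}\,du\quad(2\le t\le n).$$
All $\alpha_t$ are positive, and $\alpha_2=\delta/(n-1)\le\delta$. Dividing Eq. (2) by $K$ shows that $h_K=\delta$. Since the $h_k$ decrease strictly from $h_0=1$, we have $\delta<1$ and
$$\sum_{k=0}^{n-1}(\delta-h_k)^+=\sum_{j=K}^{n-2}(n-1-j)(h_j-h_{j+1})=(n-1)\delta-\gamma.\tag{4}$$

**Lemma 12.** *If $S\subseteq N$ has $k\le n-1$ elements, then*
$$\sum_{\emptyset\ne U\subseteq S}\alpha_{|U|+1}=1-h_k\qquad\text{and}\qquad\sum_{T\subseteq N\colon|T\setminus S|\ge2}\alpha_{|T|}=(n-1-k)\delta.$$

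*Proof.* For a set $R$ with $j\le n-2$ elements, the binomial theorem gives
$$\sum_{U\subseteq R}\alpha_{|U|+2}=\delta\int_0^1(1-u)^{n-2-j}\,du=\frac\delta{n-1-j}.\tag{5}$$
Order $N$ so that $S$ comes first. For the first identity, group the sets $U$ by their last element, and apply Eq. (5) to the set of its predecessors.

For the second, group the sets $T$ by their last two elements, which both lie outside $S$. If the earlier of these has $j$ predecessors, where $k\le j\le n-2$, then there are $n-1-j$ choices for the later one. By Eq. (5), each value of $j$ contributes $\delta$ in total. $\square$

Let every $\mathscr X_i$ have $m$ elements. For all $T\subseteq N$ with $|T|\ge2$ and all $x_T\in\mathscr X_T$, take independent $\{0,1\}$-valued random variables $\xi_T(x_T)$ with mean $m^{-\alpha_{|T|}}$. Until the end of the proof of Theorem 4, $\Pr$ and $\mathbb E$ refer to these variables. Put
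$$\chi_S(x_S):=\prod_{T\subseteq S,\ |T|\ge2}\xi_T(x_T),\qquad A:=\{x\in\mathscr X_N\colon\chi_N(x)=1\},$$
where empty products equal one. Also put $\theta_k:=m^{-\max\{h_k,\delta\}}$ and $\Theta_k:=\theta_0\cdots\theta_{k-1}$. Then
$$\theta_0=1/m,\qquad\theta_k\le m^{-\delta},\qquad\theta_km^{h_k}\le1.\tag{6}$$

A *context* for $i$ is a tuple $y\in\mathscr X_S$ with $S\subseteq N\setminus\{i\}$, and its *size* is $|S|$. There are $(m+1)^{n-1}$ contexts for each $i$. For a context $y\in\mathscr X_S$, define
$$g_{i,y}(x_i):=\theta_{|S|}\prod_{\emptyset\ne U\subseteq S}\xi_{U\cup\{i\}}(y_U,x_i).$$
The empty context gives the constant $1/m$. We let $\mathscr M_i$ be the convex hull of the normalisations of the functions $1/m+g_{i,y}$. There are finitely many of these and they are strictly positive, so every element of $\mathscr X_i$ has positive lower probability.

For a choice $\mathbf y=(y^1,\dots,y^n)$ of one context for each index, let
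$$Z_{\mathbf y}:=\sum_{x\in\mathscr X_N}\chi_N(x)\prod_{i\in N}g_{i,y^i}(x_i),\qquad Z:=\max_{\mathbf y}Z_{\mathbf y}.$$
The maximum defining $\overline S_N(A)$ is attained at generators of the $\mathscr M_i$, whose normalising constants are at least one. Expanding $\prod_i(1/m+g_{i,y^i})$ therefore gives
$$\overline S_N(A)\le2^nZ.\tag{7}$$

**Lemma 13.** *There is a constant $C$, depending only on $n$, such that*
$$\mathbb E[Z\mid\chi_{S_0}(z)=1]\le C\,m^{-(n-1)\delta}\quad\text{for all }S_0\subseteq N\text{ and }z\in\mathscr X_{S_0}.$$

*Proof.* Let $B$ be the conditioning event. Fix $\mathbf y$, let $k_i$ be the size of $y^i$, and put $\theta:=\prod_i\theta_{k_i}$. Let $J(x)$ be the event that the term of $Z_{\mathbf y}$ indexed by $x$ is non-zero, so that $Z_{\mathbf y}=\theta\sum_x\mathbb I_{J(x)}$. Let $R_j\subseteq\mathscr X_j$ consist of the values that occur as the $j$-th coordinate of $z$ or of one of the contexts $y^i$. Then $|R_j|\le n$.

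Fix $t\ge0$ and $x^1,\dots,x^t\in\mathscr X_N$, and put
$$B':=B\cap J(x^1)\cap\dots\cap J(x^t),\qquad V_j:=R_j\cup\{x^1_j,\dots,x^t_j\}.$$
Call a value of coordinate $j$ *new* if it is not in $V_j$. The event $B'$ says that certain variables $\xi$ equal one, and none of these has a new argument. The variables with a new argument are therefore independent of $B'$.

Consider $x\in\mathscr X_N$, let $S=S(x):=\{j\colon x_j\in V_j\}$, and suppose first that $S\ne N$. The event $J(x)$ requires all of the following variables to equal one:

(a) the $\xi_T(x_T)$ with $|T\setminus S|\ge2$;

(b) for each $i\notin S$, the variables occurring in $g_{i,y^i}(x_i)$;

(c) if there is a $j\in S$ with $x_j\notin R_j$, one variable $\xi_{\{i,j\}}(x_i,x_j)$ with such a $j$ and with $i\notin S$.

These variables are all distinct. Those in (a) have at least two new arguments. Those in (b) have exactly one, in position $i$, and their other arguments lie in the sets $R_j$. The variable in (c) has exactly one new argument, and its other argument lies outside $R_j$. By Lemma 12,
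$$\Pr(J(x)\mid B')\le m^{-(n-1-|S|)\delta}\prod_{i\notin S}m^{h_{k_i}-1},$$
with an additional factor $m^{-\alpha_2}$ when (c) applies.

Multiply by $\theta$ and sum over all $x$ with $S(x)=S$. By Eq. (6), each coordinate $i\notin S$ contributes at most $m\,\theta_{k_i}m^{h_{k_i}-1}\le1$, and $\prod_{j\in S}\theta_{k_j}\le m^{-|S|\delta}$. There are at most $n^n$ choices of $x_S$ to which (c) does not apply, and at most $(n+t)^n$ choices in all. The sum is thus at most
$$m^{-(n-1)\delta}\big[n^n+(n+t)^nm^{-\alpha_2}\big].$$
The same bound holds for $S=N$, where the sum is at most $(n+t)^nm^{-n\delta}$, because $\alpha_2\le\delta$.

Summing over $S$, we find for $t\le\ln m$ that $\mathbb E[Z_{\mathbf y}\mid B']\le C_0m^{-(n-1)\delta}$, where
$$C_0:=2^n\Big[n^n+\sup_{u\ge1}(n+\ln u)^nu^{-\alpha_2}\Big]<\infty.$$
For such $t$ it follows that
$$\mathbb E[Z_{\mathbf y}^{t+1}\mid B]=\theta^t\sum_{x^1,\dots,x^t}\Pr(B'\mid B)\,\mathbb E[Z_{\mathbf y}\mid B']\le C_0m^{-(n-1)\delta}\,\mathbb E[Z_{\mathbf y}^t\mid B].$$
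With $\tau:=\lceil\ln m\rceil$, induction gives $\mathbb E[Z_{\mathbf y}^\tau\mid B]\le(C_0m^{-(n-1)\delta})^\tau$. There are $(m+1)^{n(n-1)}\le m^{2n^2}$ choices of $\mathbf y$, so
$$\mathbb E[Z\mid B]\le\Big(\sum_{\mathbf y}\mathbb E[Z_{\mathbf y}^\tau\mid B]\Big)^{1/\tau}\le e^{2n^2}C_0\,m^{-(n-1)\delta}.\qquad\square$$

*Proof of Theorem 4.* Define a strictly positive function and its total mass by
$$w(x):=\sum_{S\subseteq N}m^{|S|-n}\,\Theta_{|S|}\,\chi_S(x_S),\qquad W:=\sum_xw(x)=\sum_{S\subseteq N}\Theta_{|S|}\sum_{z\in\mathscr X_S}\chi_S(z).$$
For any $i$, pairing the terms indexed by $S$ and $S\cup\{i\}$ gives
$$w(x)=\sum_{S\subseteq N\setminus\{i\}}m^{|S|+1-n}\,\Theta_{|S|}\,\chi_S(x_S)\Big[\frac1m+g_{i,x_S}(x_i)\Big].$$
The coefficients of the brackets are non-negative and do not depend on $x_i$. By Proposition 1, $w/W\in\mathscr E$ for every outcome of the variables $\xi$. Keeping only the term $S=N$ of $w$, we get
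$$\overline E_N(A)\ge\Theta_n|A|/W.\tag{8}$$

If $|S|=k$, then adding the elements of $S$ one at a time and using Lemma 12 shows that $\mathbb E[\chi_S(z)]=\prod_{j<k}m^{h_j-1}$. Hence
$$\Theta_k\sum_{z\in\mathscr X_S}\mathbb E[\chi_S(z)]=\prod_{j<k}m^{-(\delta-h_j)^+}\le1.\tag{9}$$
For $S=N$, Eqs. (4) and (9) give $\mathbb E[\Theta_n|A|]=m^{\gamma-(n-1)\delta}$. On the other hand, Eq. (9) and Lemma 13 give
$$\mathbb E[WZ]=\sum_{S\subseteq N}\Theta_{|S|}\sum_{z\in\mathscr X_S}\mathbb E[\chi_S(z)]\;\mathbb E[Z\mid\chi_S(z)=1]\le2^nC\,m^{-(n-1)\delta}.$$
So the random variable $\Theta_n|A|-m^\gamma WZ/(2^nC)$ has non-negative mean. It vanishes when $A=\emptyset$, and $\Pr(A\ne\emptyset)>0$. It is therefore non-negative for some outcome with $A\ne\emptyset$. For that outcome, Eqs. (7) and (8) yield
$$\overline E_N(A)\ge\frac{m^\gamma}{2^nC}\,Z\ge\frac{m^\gamma}{4^nC}\,\overline S_N(A).\qquad\square$$

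*Proof of Corollary 5.* The bounds follow from Theorems 3 and 4 and Proposition 2. If $\sigma'<\sigma$, choose $n$ with $\sigma n-1>\sigma'n$. Then $\gamma_n>\sigma'n$, so $\Lambda(n,m)/(m^n)^{\sigma'}\to\infty$ as $m\to\infty$. $\square$

*Proof of Proposition 6.* Let $p\in\mathscr F$ with $p(f)>0$. Adding Lemma 11(iv) for $S=\emptyset$ and $S=N$ gives
$$2\rho\le\Big[\sum_iL(i|N)-L\Big]+\Big[\sum_iL(i|\emptyset)+H(X)-L\Big].$$
The first bracket is non-positive by (i) and (ii). The second is at most $\sum_iH(X_i)\le\ln|\mathscr X_N|$, by the chain rule, (iii) and (ii). Example 2 attains the factor. $\square$

*Proof of Theorem 7.* Assume that $|\mathscr X_1|=m$, and let $p\in\mathscr E$ with $p(f)>0$. Adding Lemma 11(iv) for $S=\emptyset$ and $S=\{1\}$ gives
$$2\rho\le\big[L(1|\emptyset)+L(2|\{1\})-L\big]+\big[L(2|\emptyset)+L(1|\{1\})-L\big]+H(X_1).$$
By (i), $L(1|\{1\})\le L(1|\{2\})$. So both brackets are non-positive by (ii), and $2\rho\le\ln m$.

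The lower bound for primes is Example 3. Adding values with upper probability zero shows that $\Lambda(2,m)$ is non-decreasing in $m$. By the prime number theorem for arithmetic progressions, the ratio of consecutive primes congruent to $3$ modulo $4$ tends to one, and the limit follows. $\square$

*Proof of Theorem 8.* (i). Assume that $|\mathscr X_1|=m$, and let $p\in\mathscr E$. We use $x,z$ for elements of $\mathscr X_1$ and $y$ for elements of $\mathscr X_2$, and restrict $z$ and $y$ to values of positive probability.

For each $z$, the mass function $x\mapsto\sum_yp(y|z)p(x|y)$ lies in $\mathscr M_1$, and $y\mapsto p(y|z)$ lies in $\mathscr M_2$. Put $G(z,x):=\sum_yp(y|z)\sqrt{p(x|y)}\,f(x,y)$. The Cauchy–Schwarz inequality, used twice, gives
$$\begin{aligned}\overline S_N(f^2)&\ge\sum_x\Big[\sum_yp(y|z)p(x|y)\Big]\Big[\sum_yp(y|z)f(x,y)^2\Big]\\&\ge\sum_xG(z,x)^2\ge G(z,z)^2+\frac1{m-1}\Big[\sum_{x\ne z}G(z,x)\Big]^2.\end{aligned}$$
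With weights $p(z)$, the averages of $G(z,z)$ and of $\sum_xG(z,x)$ are, respectively,
$$a:=\sum_{x,y}p(y)p(x|y)^{3/2}f(x,y)\qquad\text{and}\qquad b:=\sum_{x,y}p(y)p(x|y)^{1/2}f(x,y).$$
Jensen's inequality now gives
$$\overline S_N(f^2)\ge a^2+\frac{(b-a)^2}{m-1}=\frac{ma^2+b^2-2ab}{m-1}\ge\frac{(2\sqrt m-2)ab}{m-1}=\frac{2ab}{1+\sqrt m}.$$
Finally, $ab\ge p(f)^2$ by the Cauchy–Schwarz inequality.

(ii). We may assume that $\min f=0$ and $\max f=1$. Let $v:=\overline E_N(f)$ and $c:=(1+\sqrt m)/2\ge2$. By (i), $\overline S_N(f)\ge\overline S_N(f^2)\ge v^2/c$. The function $v-v^2/c$ is non-decreasing on $[0,1]$, so the difference is at most $1-1/c$, which is the stated constant.

Example 4 attains both constants. $\square$

For Theorem 9, call a convex cone in a finite-dimensional space *proper* if it is closed, contains no line and spans the space. For proper cones $C_i$ with duals $C_i^*$, let $\bigodot_iC_i$ be the cone generated by the tensors $v_1\otimes\dots\otimes v_n$ with $v_i\in C_i$. It is proper, and it is included in $(\bigodot_iC_i^*)^*$. We use the following result [2, Theorem A and Corollary 4]: *this inclusion is an equality if and only if all but at most one of the $C_i$ are generated by a basis.*

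*Proof of Theorem 9.* Let $V_i$ be the linear span of $\mathscr M_i$. Let $C_i$ be the cone generated by $\mathscr M_i$, and $D_i\supseteq C_i$ the cone of non-negative functions in $V_i$. Both are proper in $V_i$. The marginal $\mathscr M_i$ is simplicial exactly when $C_i$ is generated by a basis, and flat exactly when $C_i=D_i$. Put
$$K:=C_1^*\odot\dots\odot C_n^*,\qquad K_i:=D_1^*\odot\dots\odot C_i^*\odot\dots\odot D_n^*\subseteq K,$$
where only the $i$-th factor of $K_i$ is $C_i^*$.

A function on $\mathscr X_N$ whose sections in each direction $i$ lie in $V_i$ belongs to $V_1\otimes\dots\otimes V_n$. Each $D_j^*$ is generated by the evaluations at points of $\mathscr X_j$. So an element of this tensor product lies in $K_i^*$ exactly when its sections in direction $i$ lie in $C_i$. By Proposition 1, $\mathscr E$ generates the last cone in the chain
$$C_1\odot\dots\odot C_n\ \subseteq\ K^*\ \subseteq\ (K_1+\dots+K_n)^*,$$
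while the credal set of the strong product generates the first. By the result just quoted, the first inclusion is an equality exactly when at most one marginal is not simplicial.

The sum $K_1+\dots+K_n$ is closed, being a finite sum of closed subcones of a proper cone. So the second inclusion is an equality exactly when this sum equals $K$. If all marginals except possibly the $i$-th are flat, then indeed $K_i=K$.

Conversely, suppose that $\mathscr M_1$ and $\mathscr M_2$ are not flat. Choose generators $\phi_j$ of extreme rays of the $C_j^*$, with $\phi_1\notin D_1^*$ and $\phi_2\notin D_2^*$. If the sum were equal to $K$, we could write
$$\phi_1\otimes\dots\otimes\phi_n=\sum_k\psi_1^k\otimes\dots\otimes\psi_n^k,$$
with non-zero $\psi_j^k\in C_j^*$, and with $\psi_1^k\in D_1^*$ or $\psi_2^k\in D_2^*$ for every $k$. Evaluate all factors except the $j$-th at interior points of the corresponding cones $C_i$. This expresses $\phi_j$ as a combination of the $\psi_j^k$ with strictly positive coefficients. By extremality, each $\psi_j^k$ is a positive multiple of $\phi_j$. This contradicts the choice of $\phi_1$ and $\phi_2$. $\square$

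*Proof of Corollary 10.* Let $\mathscr X_i$ be the set of pairs $(s_i,a_i)$, and let $\mathscr M_i$ consist of all mass functions under which $s_i$ is uniform. For $f:=d^nV$, we have $\overline S_N(f)=\omega_{\rm cl}$. If $\pi$ is no-signalling, then $p(s,a):=d^{-n}\pi(a|s)$ lies in $\mathscr E$ by Proposition 1. Hence $\omega_{\rm ns}\le\overline E_N(f)$. Now apply Theorem 3 with $|\mathscr X_N|=d^{2n}$. $\square$

## APPENDIX B. EXAMPLES

**Example 1** (There is no ratio bound for lower previsions). Consider two variables on the same three-element set. Let both credal sets be the convex hull of the uniform mass functions on the two-element subsets, and let $A$ be the diagonal. The uniform mass function on the complement of $A$ lies in $\mathscr E$, so $\underline E_N(A)=0$. Any two of the subsets intersect, so $\underline S_N(A)=1/4$. ⧫

**Example 2** (Forward irrelevance). Let $n$ be even, and let all variables take values in the same set of size $m$. Give the odd-numbered variables the precise uniform marginal, and the even-numbered ones the vacuous marginal. Let $A$ be the event that $x_{2j}=x_{2j-1}$ for every $j$. The uniform mass function on $A$ lies in $\mathscr F$, so $\overline F_N(A)=1$. Every product of elements of the marginal credal sets gives $A$ probability $m^{-n/2}$. ⧫

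**Example 3** (Tournaments nearly attain the ratio $\sqrt m$). Let $m=4k+3$ be prime, and let $\mathscr X_1=\mathscr X_2=\mathbb Z/m\mathbb Z$. Put $T(x,y):=1$ if $y-x$ is a non-zero square, and $T(x,y):=0$ otherwise. This is the Paley tournament, which is doubly regular (see Ref. [14]). With $J$ the all-ones matrix, it has row and column sums $2k+1$ and satisfies
$$T+T^\top=J-I,\qquad TT^\top=(k+1)I+kJ.$$
It follows that $T^2=kT+(k+1)T^\top$. Let $t:=1/(1+\sqrt{k+1})$ and $V:=I+tT$. Since $2t+kt^2=1$, the matrix
$$V^2=I+T+(k+1)t^2\,T^\top$$
has all its entries at most one. The row and column sums of $V$ equal
$$s:=1+(2k+1)t=\sqrt{m+1}-1+t>\sqrt m-1.$$

Let $\mathscr M_1$ be the convex hull of the columns of $V/s$, and $\mathscr M_2$ that of its rows. Then $V/(ms)\in\mathscr E$, so the diagonal $A$ satisfies $\overline E_N(A)\ge1/s$. The product of column $y$ and row $x$ gives $A$ probability $V^2(x,y)/s^2\le1/s^2$. Hence $\Lambda(2,m)\ge s$. ⧫

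**Example 4** (The largest difference). Let $|\mathscr X_1|=m=d^2$ with $d\ge2$, and let $\mathscr X_2$ be the family of all $d$-element subsets of $\mathscr X_1$. Among the sets containing a given point, a proportion $(d-1)/(m-1)=1/(d+1)$ contain any other given point. When $d$ is a prime power, we may use instead the $d^2+d$ lines of an affine plane, which have the same property.

Let $\mathscr M_1$ be generated by the uniform mass functions on the sets $y\in\mathscr X_2$. Let $\mathscr M_2$ be generated by the uniform mass functions on the families $\{y\colon z\in y\}$, for $z\in\mathscr X_1$. The uniform mass function on $A:=\{(x,y)\colon x\in y\}$ lies in $\mathscr E$, so $\overline E_N(A)=1$.

The product of the generators indexed by $y$ and $z$ gives $A$ probability $1/(d+1)$ if $z\notin y$, and
$$\frac1d+\frac{d-1}d\cdot\frac1{d+1}=\frac2{d+1}$$
if $z\in y$. So $\overline S_N(A)=2/(1+\sqrt m)$, and both inequalities of Theorem 8 become equalities. ⧫
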